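# Mendelian Randomization when Pleiotropic Effects are Clustered: Sharp Limits for Mixture-Prior Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical priors have been proposed for Mendelian randomization in which no instrument need be valid and pleiotropy may depend on instrument strength. The error bounds of Li (2017) for this approach treat the prior centres and component labels as given. We determine what is achievable when they must be learned. We consider $J$ uncorrelated instruments whose known strengths are drawn from a bounded density on an interval, and pleiotropic effects near $K$ unknown centres.

For $K\le J/\log J$, the best possible error bound multiplies the within-cluster spread by a factor of order $K^2$. For $K\sim\kappa J$ with $0<\kappa<1/2$, the factor is $J^{2(1-\kappa)/(1-2\kappa)+o(1)}$. With exact clusters, Gaussian noise of known variance $\sigma^2$, and $K\le J^{1-\epsilon}$, the minimax error has order
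$$\sigma\Big(1+\frac{K^2}{\log J}\Big)\frac{J^{-1/(4K-2)}}{\sqrt{\min(K,\log J)}}.$$
At a fixed noise level, the threshold for uniform consistency is therefore $K\sim\log J/(2\log\log J)$.

## 1 Introduction

Mendelian randomization (MR) estimates the effect of an exposure on an outcome by comparing their associations with genetic variants. A variant that also reaches the outcome by another pathway is an invalid instrument. Such pleiotropic effects must be restricted somehow, and two restrictions dominate the literature:

- (i) Partial validity: a majority or plurality of the instruments are valid (Kang et al., 2016; Hartwig et al., 2017; Guo et al., 2018).
- (ii) InSIDE: the pleiotropic effects are unrelated to the instrument strengths (Bowden et al., 2015; Kolesár et al., 2015).

Kang et al. (2024) review these and other routes to identification.

Li (2017) proposed to avoid both restrictions by placing a Gaussian or two-component Gaussian mixture prior on the pleiotropic effects. The resulting error bounds are small when the effects lie near the prior centres, so the restriction actually used is clustering. The bounds are proved for given centres and labels, whereas the algorithm estimates both. Li also suggested nonparametric priors and asked for valid intervals.

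This paper asks how good such bounds can be, for any estimator, when there are $K$ unknown centres and the labels may depend arbitrarily on the strengths. The obstruction is additive. Two competing explanations of the data each use $K$ centres, but their difference can take $K^2$ values, and so can closely imitate a change in the causal effect.

The closest statistical results concern finite mixtures. For fixed $K$, Heinrich and Kahn (2018) established the rate $J^{-1/(4K-2)}$ for estimating a mixing distribution from $J$ i.i.d. observations. Wu and Yang (2020) obtained the upper bound $K^{3/2}J^{-1/(4K-2)}$ for bounded centres and $K=O(\log J/\log\log J)$. Our target is a slope, the centres are unbounded, and the mixing weights may differ for every observation. Grouped fixed effects models (Bonhomme and Manresa, 2015) also allow arbitrary labels, but use repeated observations of each unit. The closest combinatorial results are those of Erdős and Newman (1977) and Alon et al. (2009) on covering a set by a small sumset.

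Our results, for the model of Section 2, are as follows.

- (i) For every design we identify the best constant in an error bound of Li's type (Theorem 3.1).
- (ii) For random strengths this constant has order $K^2$ up to $K=J/\log J$. We find its exponent when $K/J\to\kappa\in(0,1/2)$, and show that identification ends at $K=J/2$ (Theorem 3.2).
- (iii) Our main result gives the minimax error for exact clusters under Gaussian noise, with constants free of $K$, for all $K\le J^{1-\epsilon}$ (Theorem 4.1). To our knowledge, no matching bounds were known for this problem.

Section 2 sets up the model. Sections 3 and 4 treat within-cluster spread and noise, respectively. Section 5 evaluates the constants for Li's simulation design, and Section 6 discusses limitations. Proofs are in the Appendix.

## 2 Model set-up

### 2.1 Notation

For $v\in\mathbb R^J$, let $\|v\|=(J^{-1}\sum_jv_j^2)^{1/2}$. Let $\mathcal V_K$ be the set of vectors with at most $K$ distinct entries, and put
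$$d_K(\alpha)=\min_{v\in\mathcal V_K}\|\alpha-v\|.$$
We write $\ell=\log J$, and $\phi,\Phi$ for the standard Gaussian density and distribution function. Unless stated otherwise, positive constants $c,C$ depend only on the numbers $\bar f$ and $\epsilon$ introduced below.

### 2.2 Model specification

Let $\gamma_j$ be the strength of instrument $j$, $\alpha_j$ its pleiotropic effect, and $X_j$ its estimated association with the outcome. We observe $\gamma$ and
$$X_j=\beta\gamma_j+\alpha_j+\sigma z_j,\qquad z_j\overset{iid}{\sim}N(0,1),\tag{1}$$
where $\sigma$ is known and $\beta$ is the causal effect.

This is Li's working likelihood for $n$ individuals whose genotype matrix satisfies $Z^TZ=nI$. In that setting $\gamma$ is the vector of first-stage coefficients, and $\sigma^2=\sigma_\eta^2/n$, where $\sigma_\eta^2$ is the residual variance.

Define $\mathcal R_K(\tau,\sigma)$ as the infimum of all $r$ for which some estimator satisfies
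$$\mathbb P(|\hat\beta-\beta|>r)\le0.05\quad\text{whenever }\beta\in\mathbb R\text{ and }d_K(\alpha)\le\tau .$$
This is the optimal half-length of a fixed-length 95% confidence interval. It is computed for the realized $\gamma$, so $\alpha$ may depend on $\gamma$ in any way.

**Assumption 2.1.** The $\gamma_j$ are i.i.d. on $[0,1]$ with a density bounded by $\bar f$.

The interval is only a normalization. Since $\mathcal V_K$ is invariant under adding constants, replacing each $\gamma_j$ by $a+w\gamma_j$ divides $\mathcal R_K$ by $|w|$.

## 3 Learning the centres: optimal error bounds

### 3.1 The best constant

Consider first Theorem 3.2 of Li (2017), with prior centre $\mu_\alpha$ and prior variance $\tau^2$. When $Z^TZ=nI$, its constant $c^*$ satisfies $c^*/(1-c^*)=n\tau^2/\sigma_\eta^2$. The first term of that bound then equals
$$\|\alpha-\mu_\alpha\mathbf 1\|/\|\gamma\|.\tag{2}$$
In particular, it is not of order $J/n$, as is stated there. It is a constant times the spread of $\alpha$ about a given centre.

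For unknown centres, the role of $\|\gamma\|$ is played by
$$\rho_{k,K}=\min_{u\in\mathcal V_k,\ v\in\mathcal V_K}\|\gamma-u-v\|,\qquad \rho_K=\rho_{K,K}.$$

**Theorem 3.1.** *Let $\gamma$ be any vector with $\rho_K>0$.*

*(i) There is an estimator such that, for all $X$ and $\beta$,*
$$|\hat\beta-\beta|\le\min_{k\le K}\frac{d_k(X-\beta\gamma)}{\rho_{k,K}}.$$

*(ii) Let $\sigma=0$ and $k\le K$. If an estimator is exact whenever $\alpha\in\mathcal V_K$, and satisfies $|\hat\beta-\beta|\le C_kd_k(\alpha)$ for all $(\beta,\alpha)$, then $C_k\ge1/\rho_{k,K}$.*

*(iii) We have $\tau/\rho_K\le\mathcal R_K(\tau,\sigma)\le(\tau+5\sigma)/\rho_K$.*

Part (i) is deterministic, so it also applies with estimated strengths. The proof adapts the null-space argument for instance optimality (Cohen et al., 2009). The substantive question is the size of $\rho_K$.

### 3.2 The size of the constant

**Theorem 3.2.** *Suppose that Assumption 2.1 holds and $J\to\infty$.*

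*(i) If $K\le J/\log J$, then $2K^2\le1/\rho_K\le CK^2$ with probability tending to one. If the density is uniform and $k\le K=o(J/\log J)$, then*
$$1/\rho_{k,K}=(1+o_P(1))\sqrt{12}\,kK.$$

*(ii) If $K/J\to\kappa\in(0,1/2)$, then $1/\rho_K=J^{2(1-\kappa)/(1-2\kappa)+o_P(1)}$.*

*(iii) For each $J$, almost surely, $\rho_K>0$ if and only if $K\le J/2$.*

Thus clustering alone identifies $\beta$, even with $J/2$ centres. The price of flexibility is paid on simple instances too. In the uniform case of (i), an estimator that is exact for $K$ clusters has a single-cluster constant asymptotically at least $K$ times the best one.

## 4 Estimation with noisy summary data

### 4.1 Theoretical guarantees

Theorem 3.1 treats noise as an arbitrary perturbation. Gaussian noise can be partly averaged out, and the next theorem says by how much. Put
$$r_{J,K}=\Big(1+\frac{K^2}{\ell}\Big)\frac{J^{-1/(4K-2)}}{\sqrt{\min(K,\ell)}}.$$

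**Theorem 4.1.** *(i) There is an absolute constant $c>0$ such that, for all $J\ge3$, $K\ge1$ and $\gamma\in[0,1]^J$,*
$$\mathcal R_K(0,\sigma)\ge c\,\sigma r_{J,K}.$$

*(ii) Fix $\epsilon\in(0,1)$. If Assumption 2.1 holds and $K\le J^{1-\epsilon}$, then with probability tending to one over $\gamma$,*
$$\mathcal R_K(0,\sigma)\le C\sigma r_{J,K}.$$

The rate has three regimes.

| Number of centres | Order of $\mathcal R_K(0,\sigma)/\sigma$ |
|---|---|
| $K\le\sqrt{\log J}$ | $K^{-1/2}J^{-1/(4K-2)}$ |
| $\sqrt{\log J}\le K\le\log J$ | $K^{3/2}(\log J)^{-1}J^{-1/(4K-2)}$ |
| $\log J\le K\le J^{1-\epsilon}$ | $K^2(\log J)^{-3/2}$ |

The theorem also covers hierarchical priors with a common known variance. Suppose that, given arbitrary labels $\xi_j\in\{1,\dots,K\}$, the $\alpha_j$ are independent $N(\mu_{\xi_j},\tau^2)$. Then (1) holds with exact clusters and $\sigma^2=\tau^2+\sigma_\eta^2/n$. This noise level does not vanish as $n$ grows, so consistency must come from the number of instruments.

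**Corollary 4.2.** *Suppose that Assumption 2.1 holds, and fix $\sigma>0$ and $\eta\in(0,1/2)$. If $K\le(\frac12-\eta)\ell/\log\ell$, then $\mathcal R_K(0,\sigma)\to0$ in probability. If $K\ge(\frac12+\eta)\ell/\log\ell$, then $\mathcal R_K(0,\sigma)\to\infty$.*

Indeed, $\mathcal R_K$ is nondecreasing in $K$, and $K\sim a\ell/\log\ell$ gives $r_{J,K}=\ell^{1/2-1/(4a)+o(1)}$.

### 4.2 The estimators

Rescale so that $\sigma=1$, and let $c_0$ be a small constant.

For $K\le c_0\ell$ we use minimum distance. Minimize, to within $J^{-1/2}$ over $(b,\alpha')\in\mathbb R\times\mathcal V_K$, the criterion
$$\sup_{I,s,y}\Big|\frac1J\sum_{j:\gamma_j\in I}\big[1\{X_j-s\gamma_j\le y\}-\Phi(y+s\gamma_j-b\gamma_j-\alpha'_j)\big]\Big|,\tag{3}$$
where $I$ ranges over intervals and $s,y$ over $\mathbb R$. Report $b$.

For larger $K$ we use pairwise tests, in the manner of Le Cam (1973) and Birgé (1983). A *model* $(b,B)$ consists of a slope $b$ and a set $B$ of at most $K$ centres, all in $J^{-2}\mathbb Z$. It is a *candidate* if some $\alpha'$ whose set of values is $B$ satisfies
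$$\max_j|X_j-b\gamma_j-\alpha'_j|\le J.$$
Appendix A.6 constructs a test between any two models whose slopes differ by at least a threshold $\Delta_0\asymp K^2\ell^{-3/2}$. Report the slope of a candidate that wins all its tests against other candidates, or zero if there is none.

## 5 An illustration

Li's simulations draw the strengths uniformly from $[0.1,0.3]$. As $J\to\infty$, the known-centre constant $1/\|\gamma\|$ in (2) tends to about $4.8$. By Theorem 3.2, the best constant for a fixed number $K$ of unknown centres tends to $\sqrt{12}K^2/0.2\approx17.3K^2$. The ratio is exactly $\sqrt{13}K^2$.

Li's mixture prior fixes one centre at zero, which gives the family $\mathcal W=\{\mu\xi:\mu\in\mathbb R,\ \xi\in\{0,1\}^J\}$. By the proof of Theorem 3.1, the best constant multiplying $\operatorname{dist}(\alpha,\mathcal W)$ is $1/\operatorname{dist}(\gamma,\mathcal W+\mathcal W)$. Since $\mathcal V_2\subset\mathcal W+\mathcal W\subset\mathcal V_2+\mathcal V_2$, this is asymptotically between $2\sqrt{13}$ and $4\sqrt{13}$ times the constant in (2).

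## 6 Discussion

Clustering can replace both partial validity and InSIDE, but the identification it provides is fragile. Over a wide range of $K$, within-cluster spread is amplified by $K^2$. At a fixed noise level, only about $\log J/(2\log\log J)$ components can be tolerated. These limits apply to every procedure, including nonparametric empirical Bayes methods.

Several questions remain open. The upper bound in Theorem 4.1 uses known strengths, uncorrelated instruments and a common known variance, so it does not cover unequal spike and slab variances. For $J^{1-\epsilon}<K\le J/\log J$, our bounds on the noise rate match only up to a factor $(\log J)^{3/2}$. For $K$ proportional to $J$ we have not determined that rate. Finally, our estimators establish attainability, and we make no claim that they can be computed efficiently.

# Appendix

## A Proofs of theorems and lemmas

### A.1 Proof of Theorem 3.1

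(i) Let $w(b)=\min_{k\le K}d_k(X-b\gamma)/\rho_{k,K}$. If the minima at $b$ and $b'$ are attained by $k$ and $k'$, the triangle inequality gives
$$|b-b'|\rho_{k,k'}\le d_k(X-b\gamma)+d_{k'}(X-b'\gamma).$$
Since $\rho_{k,k'}\ge\max(\rho_{k,K},\rho_{k',K})$, we get $|b-b'|\le w(b)+w(b')$. Hence $\hat\beta=\inf_b\{b+w(b)\}$ is within $w(\beta)$ of every $\beta$.

(ii) Write $\gamma=u+v+\zeta$ with $u\in\mathcal V_k$, $v\in\mathcal V_K$ and $\|\zeta\|=\rho_{k,K}$. At $X=\gamma-v$, exactness forces $\hat\beta=1$. The same $X$ arises from $\beta=0$ and $\alpha=u+\zeta$, so $1\le C_k\rho_{k,K}$.

(iii) Take $k=K$ in this decomposition and put $t=2\tau/\rho_K$. The admissible parameters $(0,t(u+\zeta/2))$ and $(t,-t(v+\zeta/2))$ give the same law, which proves the lower bound. The upper bound follows from (i) and $\mathbb P(\|z\|>5)\le1/25$. ∎

### A.2 A lemma on difference sets

For finite $A,B\subset\mathbb R$ and $\lambda>0$, let $S(A,B,\lambda)$ be the set of $x$ such that, for some integer $q\ge1$, at least $q$ pairs $(a,b)\in A\times B$ satisfy $|a-b-x|<\lambda q$. Define $S_1(A,B,\lambda)$ in the same way using only $q=1$.

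**Lemma A.1.** *If $|A|,|B|\le K$, then $S(A,B,\lambda)$ has Lebesgue measure at most $6\lambda K^2$. Under Assumption 2.1 with $K\ell=o(J)$, the fraction of the $\gamma_j$ in $S$ or $S_1$ differs from the probability of that set by $o_P(1)$, uniformly in $A,B,\lambda$.*

*Proof.* Each point of the open set $S$ is the centre of an interval of length $2\lambda q$ containing at least $q$ differences, counted with multiplicity. Disjoint intervals of this kind have total length at most $2\lambda K^2$. Vitali's covering lemma gives the first claim.

For given $|A|$ and $|B|$, membership of $J$ points in these sets is determined by the signs of at most $2JK^4$ affine functions of at most $2K+1$ parameters. There are therefore at most $J^{CK}$ membership patterns. The Vapnik–Chervonenkis inequality bounds the probability of a uniform deviation above $t$ by $8J^{CK}e^{-Jt^2/32}$. ∎

### A.3 Proof of Theorem 3.2

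*Lower bounds on $\rho_K$.* We use a volume version of the count of Erdős and Newman (1977). Indexing by pairs of partitions, $\mathcal V_K+\mathcal V_K$ is a union of at most $(K^J/K!)^2$ subspaces. Each has dimension at most $2K-1$, since both summands contain the constants.

Let $2K<J$, and enlarge each subspace to dimension $2K$. A $d$-dimensional Euclidean ball of radius $\sqrt J$ has volume at most $e^{J/2}(2\pi)^{d/2}$. So the points with $\|\gamma\|\le1$ within distance $x$ of one subspace have volume at most $C^Jx^{J-2K}$. As $K!\ge(K/e)^K$,
$$\mathbb P(\rho_K\le x)\le C^JK^{2J-2K}x^{J-2K}.$$
This gives $\rho_K\ge cK^{-2}$ in (i), because $K^{2K}\le e^{2J}$ there. It also gives the lower bound on $\rho_K$ in (ii).

*The rest of (i).* The midpoints of $kK$ equal cells of $[0,1]$ form the sum of a $k$-term and a $K$-term progression. Hence $\rho_{k,K}\le1/(2kK)$. For uniform strengths, the law of large numbers gives $(kK\rho_{k,K})^2\le1/12+o_P(1)$.

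Conversely, by Lemma A.1, at most a fraction $2y+o_P(1)$ of the strengths lie within $y/(kK)$ of the sum of any $k$-set and any $K$-set. Thus
$$(kK\rho_{k,K})^2\ge\int_0^{1/2}2y(1-2y)\,dy-o_P(1)=\tfrac1{12}-o_P(1).$$

*Part (iii).* If $K\le J/2$, the subspaces above are null sets. If $K>J/2$, put $x_0=0$ and $x_j=\gamma_j-x_{j-1}$. The even-indexed and odd-indexed terms form two sets of size at most $K$ whose sum contains every $\gamma_j$.

*The construction for (ii).* Fix $0<\theta<2\kappa/(1-2\kappa)$, and put $N=\lceil J^{2+\theta}\rceil$ and $g_j=\lfloor N\gamma_j\rfloor$. It suffices to cover the $g_j$ by $A+B$ with $|A|,|B|\le K$, since then $\rho_K\le1/N$.

We combine a small reusable set, as in Alon et al. (2009), with a version of the balanced trees of Bukh and Conlon (2018). Janzer et al. (2022) used such trees to find small dense subgraphs.

Fix an integer $p$. Take a path, the *spine*, on vertices $0,\dots,s$, where $s=\lfloor p\theta\rfloor$. For $i=0,\dots,p$, attach a leaf at vertex $\lfloor i\theta\rfloor$. The tree has $E=s+p+1$ edges. Since $\theta/(2+2\theta)<\kappa$, we can choose $p$ and $\eta>0$ so that
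$$\frac{s+2}{2E}+\eta<\kappa.$$
Constants in the rest of this proof may depend on these choices.

Give the edges disjoint classes of $n_1=\lfloor J/E\rfloor$ indices each. Give each leaf a list of $n_0=\lceil J/\ell\rceil$ independent uniform elements of $\mathbb Z_N$. Call the edges and leaves *slots*.

An *assignment* picks one index or list position for each slot. It is a *copy* if the vertices can be labelled in $\mathbb Z_N$ so that each leaf has its chosen value and the labels on each edge sum to its chosen $g_j$. The edge values and one leaf value determine all labels. So, given $g$, each assignment is a copy with probability $N^{-p}$. Put $\mu=n_1^En_0^{p+1}N^{-p}$.

Let $W$ count the ordered pairs of copies, possibly equal, that share an index $j$. We claim that
$$\mathbb EW\le C\mu^2/J.\tag{4}$$

Consider two assignments that agree exactly on a set $U$ of slots. In the forest formed by all vertices and the edges in $U$, let $\nu(U)$ be the sum over components of $(\text{number of leaf slots of }U\text{ in the component}-1)_+$.

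The slot values that give copies form a subgroup of $\mathbb Z_N^{E+p+1}$ of order $N^{E+1}$. Its projection on $U$ has order at least $N^{|U|-\nu(U)}$, because the edge values and one leaf value per component can be prescribed freely. For uniform $g$, both assignments are therefore copies with probability at most $N^{\nu(U)-2p}$. A bounded density costs a factor at most $\bar f^{2E}$. Hence
$$\mathbb EW\le\frac{C\mu^2}{n_1}\sum_U\frac{N^{\nu(U)}}{n_0^{|U|-1}},$$
where $U$ ranges over sets containing an edge.

A component with $k+1\ge2$ leaf slots of $U$ also has $k+1$ pendant edges and more than $k\theta-1$ spine edges. It thus has more than $(2+\theta)k+1$ slots. So $|U|-1>(2+\theta)\nu(U)$ whenever $|U|\ge2$. All these terms tend to zero, which proves (4).

By Markov's inequality, with probability tending to one, $\mathbb E[W\mid g]\le\mu^2\sqrt\ell/J$. Fix such a $g$. Suppose that at least $\eta n_1$ indices in each class are still unused, and let $Y$ count the copies on unused indices. Then $\mathbb E[Y\mid g]\ge\eta^E\mu$. By Turán's theorem, at least $Y^2/W$ of these copies are pairwise index-disjoint, where $0/0=0$. By Cauchy–Schwarz,
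$$\mathbb E[Y^2/W\mid g]\ge\eta^{2E}J/\sqrt\ell.$$
Choose lists that achieve this number, remove the indices used, and repeat with new lists. The classes shrink equally. After $O(\sqrt\ell)$ rounds at most $\eta J+E$ indices remain, and all the lists together have $o(J)$ elements.

Lift each selected copy to $\mathbb Z$ by choosing one label in $[0,N)$ and solving the edge equations exactly. The labels keep their residues and are at most $(E+1)N$ in absolute value. So the leaves take only $o(J)$ values in total.

Put the labels on one side of the tree's bipartition in $A$ and those on the other side in $B$. Put each remaining $g_j$ in $A$, and put $0$ in $B$. There are at most $J/E$ selected copies, and each spine contributes at most $(s+2)/2$ labels to each side. Hence, for large $J$,
$$|A|,|B|\le\Big(\frac{s+2}{2E}+\eta+o(1)\Big)J\le K.\qquad∎$$

### A.4 Proof of Theorem 4.1(i)

From now on $\sigma=1$. Fix $1\le k\le K$ and put
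$$m=2k-1,\qquad h=\tfrac14m^{-1/2}J^{-1/(2m)},\qquad p=K-k+1,\qquad q=\lfloor K/k\rfloor.$$
Define
$$A=\{ih:0\le i<K\},\qquad B=\{(i-i'p)h:0\le i<k,\ 0\le i'<q\},\qquad \Delta=pqh/2.$$
Both sets have at most $K$ elements.

Any $t\in[0,\Delta]$ equals $(i'p+i_0+y)h$ for integers $0\le i'<q$ and $0\le i_0<p$, and some $y\in[0,1)$. For $0\le i<k$, we then have $(i_0+i)h\in A$ and $(i_0+i+y)h\in B+t$.

If $y=0$, let $P_t=Q_t$ be a common point mass. Otherwise these $2k$ points alternate between the two sets. Their divided-difference weights alternate in sign and annihilate polynomials of degree below $m$. Normalizing gives probability measures $P_t$ on $A$ and $Q_t$ on $B+t$ with the same first $m-1$ moments.

We apply the standard Hermite bound for moment matching (see Wu and Yang, 2020). Translate so that $Q_t$ has mean zero. Both supports then lie in $[-w,w]$, where $w=mh$. Jensen's inequality gives $Q_t*\phi\ge e^{-w^2/2}\phi$. Expanding in Hermite polynomials,
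$$\chi^2(P_t*\phi\,\|\,Q_t*\phi)\le e^{w^2/2}\sum_{i\ge m}\frac{4w^{2i}}{i!}\le4e^{3w^2/2}\Big(\frac{ew^2}{m}\Big)^m\le\frac1J.$$

Compare two priors with independent coordinates. Under the first, $\beta=0$ and $\alpha_j\sim P_{\Delta\gamma_j}$. Under the second, $\beta=\Delta$ and $\alpha_j+\Delta\gamma_j\sim Q_{\Delta\gamma_j}$. Both have $\alpha\in\mathcal V_K$ surely.

The Kullback–Leibler divergence between the laws of $X$ is at most $1$, so their total variation distance is at most $2^{-1/2}<0.9$. It follows that
$$\mathcal R_K(0,1)\ge\Delta/2\ge c\,K(K-k+1)k^{-3/2}J^{-1/(4k-2)}.$$

If $K\ge2\ell$, take $k=\lceil\ell\rceil$, which gives $cK^2\ell^{-3/2}$. Otherwise take $k=K-\lfloor K^2/(4\ell)\rfloor\ge K/2$. Then $K-k+1\ge\max\{1,K^2/(4\ell)\}$, and
$$\frac{\ell}{4k-2}-\frac{\ell}{4K-2}\le\frac{2\ell(K-k)}{K^2}\le\frac12.$$
In both cases the bound is at least $c\,r_{J,K}$. ∎

### A.5 Two lemmas for the upper bound

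Let $A$ and $B'$ be disjoint finite sets, whose elements we call *atoms*. A *cut* is the midpoint of two consecutive atoms that belong to different sets. For an atom $u$, let $\delta_1(u)\le\delta_2(u)\le\cdots$ be its distances to the cuts.

**Lemma A.2.** *The interval $[u-2\delta_k(u),u+2\delta_k(u)]$ contains $k+1$ atoms that alternate between the two sets. If $B'=B+\Delta x$ with $\Delta>0$ and $x\notin S(A/\Delta,B/\Delta,\lambda)$, then $A$ and $B'$ are at distance at least $\lambda\Delta$, and*
$$\delta_k(u)\ge\lambda\Delta k^2/16.$$

*Proof.* The two atoms defining a cut are the atoms nearest to it. So each of the $k$ nearest cuts has both its atoms in the stated interval, which proves the first claim.

The condition on $x$ says that, for every $r>0$, at most $r/(\lambda\Delta)$ pairs in $A\times B'$ are within distance $r$. This gives the separation. The $k+1$ alternating atoms supply at least $k^2/4$ such pairs for $r=4\delta_k(u)$, which gives the last claim. ∎

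**Lemma A.3.** *Let $M\ge1$ and $v\in\mathbb R$, and let $\mathcal C$ be a set of at most $M$ reals. Put*
$$F(x)=e^{-(x-v)^2/4}\prod_{t\in\mathcal C}\frac{x-t}{|v-t|+\sqrt M}.$$
*Then $F=g*\phi$ for a real function $g$ such that, with $C$ absolute,*
$$|F(x)|+|g(x)|+|g'(x)|\le e^{CM-(x-v)^2/8}.$$

*Proof.* Take $v=0$. At $z=x+\mathrm iy$, the product has modulus at most $(1+|z|/\sqrt M)^M\le e^{\sqrt M|z|}$. With Cauchy's estimate on unit circles, this gives
$$|F(z)|+|F'(z)|\le e^{CM-x^2/8+3y^2/8}.$$
So $g(x)=\int F(x+\mathrm iy)\phi(y)\,dy$ converges, is real, and obeys the stated bounds. Finally, $g*\phi(x)$ is a rotation-invariant average of the entire function $F$ about $x$, and hence equals $F(x)$. ∎

### A.6 Proof of Theorem 4.1(ii)

Put $\lambda=1/(48\bar fK^2)$. By Lemma A.1, each set $S(\cdot,\cdot,\lambda)$ has Lebesgue measure at most $1/(8\bar f)$. We take $J$ large throughout.

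**Case 1: $K\le c_0\ell$.**

Divide $[0,1]$ into $L=\lfloor2/\lambda\rfloor+1$ equal cells. With probability tending to one, each cell contains at most $2\bar fJ/L$ strengths. Call a cell *heavy* if it contains at least $J/(2L)$. Heavy cells hold at least half of the strengths, so their total length is at least $1/(4\bar f)$.

The indicators in (3) are intersections of a strip and a half-plane, a class of bounded VC dimension. For independent observations, the expected uniform deviation over such a class is at most $C/\sqrt J$. Hence, with probability at least $0.95$, the averages of the $\Phi$ terms in (3) at the true and fitted parameters differ by at most $C/\sqrt J$, uniformly in $I,s,y$.

Write these two parameters, in order of slope, as $(b,\alpha)$ and $(b+\Delta,\alpha')$, and assume $\Delta>0$. Let $A$ and $B$ be sets of exactly $K$ reals containing the values of $\alpha$ and $\alpha'$. Let $G$ be the union of the heavy cells with $S(A/\Delta,B/\Delta,\lambda)$ removed. Its measure is at least $1/(8\bar f)$.

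*Choosing a shift.* For $x\in G$, let $m(x)\in[1,2K-1]$ be the number of cuts between $A$ and $B+\Delta x$, and put $i(x)=2K-m(x)$. An alternating subsequence accounts for all but $i(x)-1$ atoms. So the counting functions of $A$ and $B+\Delta x$ differ everywhere by at most $i(x)$.

Let $i_0$ be a median of $i(\cdot)$ on $G$. There are two points of $G$, at least $1/(20\bar f)$ apart, at which $i(\cdot)\le i_0$. Comparing the counting functions at these points shows that every half-open interval of length $\Delta/(20\bar f)$ contains at most $2i_0$ points of $B$.

Now fix $x\in G$ with $i=i(x)\ge i_0$, and write $m=m(x)$. For any atom $u$, the interval in Lemma A.2 contains at least $k/2$ points of $B+\Delta x$. Hence
$$k/2\le2i\,\big(1+80\bar f\delta_k(u)/\Delta\big).$$
This gives $\delta_k(u)\ge c\Delta k/i$ when $k\ge8i$. When $k<8i$, Lemma A.2 gives $\delta_k(u)\ge c\Delta k^2/K^2$. Since $k\le2K$, in both cases
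$$\delta_k(u)\ge\frac{c\Delta k^3}{iK^2},\qquad1\le k\le m.\tag{5}$$

*Separating the two laws.* Let $I$ be the cell containing $x$. Let $P$ and $Q$ be the empirical distributions of $\alpha_j$ and $\alpha'_j+\Delta\gamma_j$ over $\{j:\gamma_j\in I\}$. The support of $Q$ lies within $\Delta/L<\lambda\Delta/2$ of $B+\Delta x$, while every atom is at least $\lambda\Delta/2$ from every cut.

Choose $u\in A$ with $P\{u\}\ge1/K$. Apply Lemma A.3 with $v=u$, $M=m$ and all the cuts. Up to an overall sign, $F$ is nonnegative on the support of $P$ and nonpositive on that of $Q$. Integrating by parts and using (3) with $s=b$ gives
$$\frac1K\prod_{k=1}^m\frac{\delta_k(u)}{\delta_k(u)+\sqrt m}\le\Big|\int F\,d(P-Q)\Big|\le\Big(\int|g'|\Big)\sup_y\Big|\int\Phi(y-a)\,d(P-Q)(a)\Big|\le\frac{e^{Cm}K^2}{\sqrt J}.$$
By (5) and $\prod_{k\le m}(k/m)\ge e^{-m}$,
$$\min\Big\{1,\frac{\Delta m^{5/2}}{iK^2}\Big\}\le C\big(K^3/\sqrt J\big)^{1/m}.$$
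Here $K^3/\sqrt J\le J^{-0.45}$ and $m<2c_0\ell$. We fix $c_0\le1$ small enough that the right side is below one. Then
$$\Delta\le CiK^2m^{-5/2}\big(K^3/\sqrt J\big)^{1/m}.\tag{6}$$

If $m\ge K$, then $K^{3/m}\le C$ and $\frac1{2m}-\frac1{4K-2}\ge\frac{i-1}{8K^2}$. Using $ie^{-(i-1)y}\le1+1/y$, we obtain
$$\Delta\le CK^{-1/2}J^{-1/(4K-2)}\,i\,e^{-(i-1)\ell/(8K^2)}\le Cr_{J,K}.$$

If $m<K$, then $J^{-0.45/m}\le J^{-1/(4K-2)}e^{-\ell/(5m)}$. Also $m^{-5/2}e^{-\ell/(5m)}\le C\ell^{-5/2}$. As $i\le2K$ and $K\le\ell$, (6) gives
$$\Delta\le CK^3\ell^{-5/2}J^{-1/(4K-2)}\le Cr_{J,K}.$$

**Case 2: $c_0\ell<K\le J^{1-\epsilon}$.**

Here $r_{J,K}\asymp K^2\ell^{-3/2}$. By Lemma A.1 and Theorem 3.2, with probability tending to one every set $S(\cdot,\cdot,\lambda)$ contains at most half of the strengths, and $\rho_K\ge cK^{-2}$. Fix such a design. For a small constant $\eta\in(0,1)$, put
$$R=4\sqrt\ell,\qquad M=\eta\ell,\qquad\Delta_0=32R/(\lambda M^2).$$

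*The tests.* Consider models $(b,A)$ and $(b+\Delta,B)$ with $\Delta\ge\Delta_0$. At least $J/2$ indices have $\gamma_j\notin S(A/\Delta,B/\Delta,\lambda)$. Fix one of them, and take cuts between $A$ and $B+\Delta\gamma_j$. Lemma A.2 gives
$$\delta_k(u)\ge2R(k/M)^2.\tag{7}$$

For $v\in\mathbb Z$, let $\mathcal C_v$ be the set of cuts within $R$ of $v$. If $\mathcal C_v$ has at least two elements, then some atom lies between two of them and is within $2R$ of all of them. So $|\mathcal C_v|\le M$ by (7).

Let $F_v=g_v*\phi$ be given by Lemma A.3 for $\mathcal C_v$. Choose its sign so that, within $R$ of $v$, it is nonnegative on $A$ and nonpositive on $B+\Delta\gamma_j$. For an atom $u$ and an integer $v$ nearest to it, (7) and $R\ge\sqrt M$ give
$$|F_v(u)|\ge e^{-1/16}\prod_{t\in\mathcal C_v}\frac{|u-t|}{|u-t|+2\sqrt M}\ge e^{-1/16}\prod_{k\le|\mathcal C_v|}\frac{(k/M)^2}{2}\ge e^{-CM}.$$

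In the sum $\sum_vF_v(u)$, all terms with $|v-u|\le R$ have the desired sign. The others total at most $e^{CM-R^2/8}=e^{CM}J^{-2}$. Also $\sum_v|g_v|\le e^{CM}$ everywhere. These constants are absolute. Choosing $\eta$ small in terms of $\epsilon$ and rescaling $\sum_vg_v$, we obtain a function $\psi_j$ with $|\psi_j|\le1$ and
$$\psi_j*\phi\ge J^{-\epsilon/5}\ \text{ on }A,\qquad \psi_j*\phi\le-J^{-\epsilon/5}\ \text{ on }B+\Delta\gamma_j.$$

Decide between the models by the sign of $\sum_j\psi_j(X_j-b\gamma_j)$, summed over these indices. By Hoeffding's inequality, for any labels under either model, the error probability is at most $\exp(-J^{1-2\epsilon/5}/4)$.

*Combining the tests.* Rounding $\beta$ and the centres to $J^{-2}\mathbb Z$ changes the law of $X$ by at most $J^{-3/2}$ in total variation. So we may assume that the truth $(\beta,A)$ is a model.

With probability tending to one, $\max_j|z_j|\le J$, and then the truth is a candidate. On this event, any candidate $(b,B)$ satisfies $|b-\beta|\rho_K\le2J$. Hence $|b-\beta|\le J^4$, and every point of $B$ is within $J^4+2J$ of $A$. All candidates therefore belong to a nonrandom set of at most $J^{CK}$ models.

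Since $K\ell=o(J^{1-2\epsilon/5})$, a union bound shows that the truth wins all its tests with probability tending to one, uniformly in the parameters. A winner then exists, and every winner has slope within $\Delta_0$ of the true slope. Allowing for rounding,
$$\mathcal R_K(0,1)\le\Delta_0+J^{-2}\le Cr_{J,K}.\qquad∎$$
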